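# Median shift with smooth kernel profile: the worst-case number of iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Median shift is the version of mean shift based on the $L_1$ distance. Applied to cumulated histograms, it becomes Wasserstein median shift. Razakarivony and Barrau proved that both algorithms stop when the kernel profile is triangular, by confining the iterates to at most $2^N$ candidates for $N$ data points. They left other profiles for future work. We determine how far their result extends. Termination holds for every convex profile, but the bound $2^N$ fails for every non-constant $C^2$ profile, including the exponential one. For each such profile, the worst-case number of iterations in dimension $q$, or with $q$ bins, is
$$2^{\Theta(\min\{q\log N,\ N\log q,\ N^2\})},$$
with absolute constants in the exponent. In unrestricted dimension it is $2^{\Theta(N^2)}$. The same formula gives the largest possible number of modes of the density.

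## 1 Introduction

Mean shift [5] clusters data by moving each point uphill on a kernel density estimate. Given data $x_1,\dots,x_N\in\mathbb R^q$, we consider the estimate
$$f(x)=\sum_{i=1}^N k\left(\frac{\|x-x_i\|_1}{h}\right),\tag{1}$$
where $h>0$ is the bandwidth and $k$ is the *profile*. For $k(u)=e^{-u}$ this is the usual Laplacian kernel. The ascent step associated with (1) is a weighted coordinatewise median.

For the squared Euclidean distance, much is known about convergence. Huang, Fu and Sidiropoulos [8] treat the Epanechnikov kernel and bound the number of steps by a quantity depending on the data. Yamasaki and Tanaka [13] obtain convergence and asymptotic rates for a large class of differentiable kernels.

Replacing means by medians was proposed by Shapira, Avidan and Shamir [11]. Razakarivony and Barrau [10], starting from the bound optimization view of [3], proved termination for a general distance and the triangular profile $k(u)=\max(1-u,0)$. They applied this to the $L_1$ distance and to the Wasserstein distance between histograms. In their proof each iterate is determined by a subset of the data, so at most $2^N$ points can be produced, whatever the dimension. For other profiles they obtain only that $f$ does not decrease, and their conclusion raises the question of going further.

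We answer this question for their two algorithms and all twice continuously differentiable profiles. There are three results:

1. We determine the worst-case number of iterations of median shift, up to a constant factor in the exponent, jointly in $N$ and $q$. It is already $N^{\Theta(N)}$ for $q=N$, and it saturates at $2^{\Theta(N^2)}$.
2. We show that the largest number of modes of (1) obeys the same formula.
3. We transfer the iteration bounds to Wasserstein median shift.

The substance lies in the lower bounds. We know of no earlier lower bound for a mean shift iteration that grows faster than exponentially in the sample size. The closest constructions are the exponentially long runs of $k$-means [12] and of symmetric threshold networks [6, 7].

Section 2 describes the algorithm and gives the upper bound. Section 3 proves the lower bound and derives the two applications.

## 2 An overview of median shift with a general profile

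We define the iteration in Section 2.1, prove that it stops in Section 2.2, and compare the profiles in Section 2.3.

### 2.1 The median shift algorithm

A *profile* is a convex non-increasing function $k:[0,\infty)\to[0,\infty)$ with finite right derivative at $0$. We write $g$ for minus its right derivative. The function $g$ is non-negative and non-increasing, and it tends to $0$ because $\int_0^\infty g\le k(0)$.

A profile is *smooth* if it is non-constant and of class $C^2$. Examples are $e^{-u}$, $(1+u)^{-\beta}$ for $\beta>0$, and $\max(1-u,0)^\beta$ for $\beta>2$.

After rescaling we take $h=1$. The iteration of [10] for the $L_1$ distance is
$$\hat x_{t+1}=\operatorname{Med}(\alpha(\hat x_t)),\qquad \alpha_i(x)=g(\|x-x_i\|_1),\tag{2}$$
where $\operatorname{Med}(\alpha)$ minimizes $\sum_i\alpha_i\|x-x_i\|_1$. If all weights vanish, the iterate stays where it is. Otherwise the minimizers form a compact interval in each coordinate. We always select its lower end, always its upper end, or always its midpoint. Our results hold for each of these rules.

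Fix a coordinate and a value $\xi$ that no data point takes in it. The *balance* at $\xi$ is the total weight of the points above $\xi$ minus the total weight of those below. It is the opposite of the slope of the function being minimized. A value is therefore the unique median exactly when the balance is positive just below it and negative just above it.

A *move* is a step with $\hat x_{t+1}\ne\hat x_t$. Let $T_k(N,q)$ be the largest number of moves, over all data sets of at most $N$ points in $\mathbb R^q$ and all initializations. Logarithms are in base $2$, and
$$\Phi(N,q)=\min\{q\log N,\ N\log q,\ N^2\}.$$

### 2.2 Convergence of median shift

**Bibliographic remark 1.** This subsection combines standard ideas. The candidate argument comes from [10]. Finite termination of iterated linear optimization over a polytope is well known, see for instance [4]. The count of sign patterns is the one used for threshold functions [2, 9].

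**Definition 1 (Candidates).** A candidate is a point $\operatorname{Med}(\alpha)$ with $\alpha\in[0,\infty)^N\setminus\{0\}$.

**Proposition 1.** *For every profile, the sequence (2) is eventually constant. The numbers of candidates and of moves are both at most*
$$U(N,q)=\min\{N^{2q},\ (2qN)^N,\ 2^{N^2}\}.$$
*For $N,q\ge3$ we have $U(N,q)\le2^{3\Phi(N,q)}$.*

*Proof.* In each coordinate, both ends of the median interval are data values. This gives at most $N^{2q}$ candidates.

A candidate is also determined by the signs of the balances in the gaps between consecutive data values. These balances are linear forms $\sum_i\pm\alpha_i$ in which both signs occur. Up to sign there are $L\le\min\{q(N-1),2^{N-1}-1\}$ of them.

Let $P(L,N)$ be the largest number of sign patterns in $\{-,0,+\}^L$ of $L$ linear forms on $\mathbb R^N$. Each pattern defines a convex set. A new non-zero form splits this set into at most three parts, and only if the set meets its kernel. Hence
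$$P(L,N)\le P(L-1,N)+2P(L-1,N-1),$$
and $P(L,N)\le(2L+1)^N$ by induction. This gives the other two bounds on the number of candidates.

Put $d_i=\|\hat x_t-x_i\|_1$ and $d_i'=\|\hat x_{t+1}-x_i\|_1$. Convexity and the definition of the step give
$$f(\hat x_{t+1})\ge f(\hat x_t)-\sum_i g(d_i)(d_i'-d_i)\ge f(\hat x_t).$$
Suppose that $f(\hat x_{t+1})=f(\hat x_t)$. Then, for every $i$, the supporting line of $k$ with slope $-g(d_i)$ also touches $k$ at $d_i'$. This implies $g(d_i')\le g(d_i)$.

Along a cycle of the iteration $f$ is constant, so no weight increases. All weights are then constant, and the cycle is a single point. Thus the iteration stops, and its moves lead to distinct candidates.

For the last assertion, only $\log U\le3N\log q$ needs checking. If $q\ge N$, use $2qN\le q^3$. If $3\le q<N$, use $q\log N\le N\log q$. ∎

### 2.3 Comparison of the profiles

For the triangular profile, $g$ is flat and $\alpha\in\{0,1\}^N$, so only $2^N$ candidates are available. The table compares the three types of weights considered in [10], for the $L_1$ distance. Its four $\Theta$ entries are proved below.

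| | flat $g$ | exponential | general smooth |
|---|---|---|---|
| Guarantee in [10] | termination | $f$ non-decreasing | $f$ non-decreasing |
| Moves in dimension $q$ | $\le\min\{2^N,2^{3\Phi}\}$ | $2^{\Theta(\Phi)}$ | $2^{\Theta(\Phi)}$ |
| Moves in unrestricted dimension | $\le2^N$ | $2^{\Theta(N^2)}$ | $2^{\Theta(N^2)}$ |

## 3 Median shift with smooth profile

Section 3.1 shows that a single run can visit a number of candidates that is a fixed power of the bound in Proposition 1. Sections 3.2 and 3.3 apply the construction to modes and to histograms.

### 3.1 Main result

**Theorem 1.** *There is an absolute constant $N_0$ such that, for every smooth profile $k$ and all $N,q\ge N_0$,*
$$2^{\Phi(N,q)/1000}\le T_k(N,q)\le2^{3\Phi(N,q)}.$$
*Moreover,*
$$2^{N^2/576-O(N)}\le\sup_qT_k(N,q)\le2^{N^2}.$$
*The lower bounds are achieved by runs that start at a data point and in which every median is unique.*

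The upper bounds follow from Proposition 1. For the lower bounds we introduce a class of discrete systems and prove three things: median shift reproduces any of them exactly, one of them is a counter with $n$ digits in base $m$, and its $m$ thresholds can be encoded by $O(\log m)$ data points.

**Definition 2 (Networks).** A network of size $(R,p,m)$ consists of

- *rows* $B_i\in\{-1,0,1\}^p$, with *gains* $\lambda_i\ge0$ and *biases* $b_i\in\mathbb R$, for $1\le i\le R$;
- *scales* $c_a>0$, for $1\le a\le p$.

Its states are the vectors $z\in\{0,\dots,m\}^p$. Its *field* $H$ is given by
$$y_i(z)=\lambda_i\sum_aB_{ia}c_az_a+b_i,\qquad H(z)=\sum_iy_i(z)B_i.$$
Its thresholds are $\theta_l=2l-m-1$ for $1\le l\le m$, and its update is
$$F(z)_a=\#\{l:H_a(z)>\theta_l\}.$$
We require that there be no ties: $H_a(z)\ne\theta_l$ for all $z,a,l$.

**Proposition 2.** *Let $k$ be smooth. For every network of size $(R,p,m)$, there are $4R+m+9$ data points in $\mathbb R^{2p+2}$ and an injective map $X$ from states to $\mathbb R^{2p+2}$ such that:*

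1. *median shift sends $X(z)$ to $X(F(z))$ for every state $z$;*
2. *it sends one of the data points to $X(0)$.*

*All medians in these steps are unique.*

The proof uses two properties of smooth profiles.

**Lemma 1.** *Let $k$ be smooth.*

(i) *Every sufficiently small $\lambda>0$ equals $k''(D)$ for some $D>0$, and then $g(D)>0$.*

(ii) *For every $C>0$ there is a sequence of numbers $E>0$ along which $g(E)>0$, $g(E)\to0$ and $g(E+Cg(E))/g(E)\to1$.*

*Proof.* (i) A non-constant profile is not affine, so $k''$ is positive somewhere in $(0,\infty)$. Since $\int_0^\infty k''=g(0)<\infty$, its infimum is $0$. The intermediate value theorem gives $D$. As $g\ge0$ and $g'(D)<0$, we have $g(D)>0$.

(ii) Suppose that $g$ has a first zero $r>0$. Then $k''=0$ on $[r,\infty)$, so $\sup_{[E,\infty)}k''\to0$ as $E\uparrow r$. The claim follows from the mean value theorem.

Suppose instead that $g>0$ everywhere. If the claim failed, there would be $\gamma<1$ and $E_0$ such that $g(E+Cg(E))\le\gamma g(E)$ for all $E\ge E_0$. The sequence $E_{\nu+1}=E_\nu+Cg(E_\nu)$ would satisfy $g(E_\nu)\le\gamma^\nu g(E_0)$. It would converge to a finite zero of $g$, a contradiction. ∎

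*Proof of Proposition 2.* Each row will be represented by four points whose weights differ by amounts proportional to $y_i(z)$. Each variable will occupy two coordinates, which allows a row to ignore it.

**Preparation.** There are finitely many states and no ties, so a small change of the gains does not affect $F$ or create ties. We may therefore make all gains positive. We may also add a row $B_0=(-1,\dots,-1)$ with bias $b_0=0$ and a small gain $\lambda_0>0$. From now on $H$ includes this row.

Dividing all gains by a constant and multiplying all scales by that constant leaves $H$ unchanged. By Lemma 1(i), we may thus assume that
$$\lambda_i=k''(D_i),\qquad D_i>0\qquad(0\le i\le R).$$
By continuity, we can fix $\delta\in(0,D_0)$ so small that
$$2g(\delta)+2g(D_0+\delta)+4\sum_{i=1}^Rg(D_i+\delta)>2g(0)+2g(D_0-\delta).\tag{3}$$

Let $E$ run through the sequence of Lemma 1(ii) for $C=\frac m4\sum_ac_a$, and set $\varepsilon=g(E)/4$. The asymptotic notation below refers to $\varepsilon\to0$, with the network and $\delta$ fixed.

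**The data.** The space consists of $p$ coordinate planes, an *offset* coordinate and a *start* coordinate. In plane $a$, the point $X(z)$ has both coordinates equal to $\varepsilon c_az_a/2$. Its offset and start coordinates are $0$. In particular, $X(0)$ is the origin.

Put $L_a=\varepsilon c_am/2$. Let $V_a^+=(L_a,0)$ and $V_a^-=(0,L_a)$. In plane $a$, both of these corners are at distance $L_a$ from every $X(z)$. There are three types of data points.

*Row points $P_i^{\sigma,\tau}$, for $0\le i\le R$ and $\sigma,\tau\in\{+1,-1\}$.* In plane $a$, this point is at
$$(L_a,L_a)\ \text{ if }\sigma B_{ia}=1,\qquad(0,0)\ \text{ if }\sigma B_{ia}=-1,\qquad V_a^\tau\ \text{ if }B_{ia}=0.$$
Its start coordinate is $\delta$ if $(i,\sigma)=(0,+1)$, and $0$ otherwise. Its offset is non-zero, has sign $\tau$, and is chosen so that
$$\|P_i^{\sigma,\tau}\|_1=D_i-\sigma\varepsilon b_i/\lambda_i.$$
This is possible for small $\varepsilon$, because $\delta<D_0$.

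*Threshold points $Q_l$, for $0\le l\le m$.* The point $Q_l$ is $X(l,\dots,l)$ with its offset replaced by $E$.

*Four anchors $A^\tau,S^\tau$, for $\tau\in\{+1,-1\}$.* Both $A^\tau$ and $S^\tau$ are at $V_a^\tau$ in every plane $a$, and have offset $0$. The start coordinate is $0$ for $A^\tau$ and $\delta$ for $S^\tau$.

The total is $4(R+1)+(m+1)+4=4R+m+9$ points.

**The step from $X(z)$.** Moving from the origin to $X(z)$ changes the distance to $P_i^{\sigma,\tau}$ in plane $a$ by $-\sigma\varepsilon B_{ia}c_az_a$. The weight of this point is therefore
$$g\big(D_i-\sigma\varepsilon y_i(z)/\lambda_i\big)=g(D_i)+\sigma\varepsilon y_i(z)+o(\varepsilon).\tag{4}$$
Two row points, or two anchors, that differ only in $\tau$ have exactly the same weight. The distance to $Q_l$ lies in $[E,E+Cg(E)]$, so $Q_l$ has weight $4\varepsilon+o(\varepsilon)$. We examine the three types of coordinates.

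- *Either coordinate of plane $a$.* The data values are $\varepsilon c_al/2$ for $0\le l\le m$. Consider the gap between the values of indices $l-1$ and $l$. The anchors cancel, and so do the four points of any row with $B_{ia}=0$. By (4), any other row contributes $4\varepsilon B_{ia}y_i(z)+o(\varepsilon)$. There are $m+1-l$ threshold points above the gap and $l$ below it. The balance is
$$4\varepsilon\big(H_a(z)-\theta_l\big)+o(\varepsilon).$$
For small $\varepsilon$, the unique median is thus $\varepsilon c_aF(z)_a/2$.
- *Offset coordinate.* The row points on the two sides of $0$ cancel. The threshold points have total weight $o(1)$. The anchors lie at $0$ and have total weight at least $2g(0)-o(1)$. The unique median is $0$.
- *Start coordinate.* The weight at $0$ minus the weight at $\delta$ tends to $2g(0)-2g(\delta)+4\sum_{i\ge1}g(D_i)>0$. The unique median is $0$.

This proves the first assertion, simultaneously for the finitely many states.

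**The step from the data point $S^+$.** Up to $o(1)$, the weights are as follows.

| $S^\tau$ | $A^\tau$ | $P_0^{+,\tau}$ | $P_0^{-,\tau}$ | $P_i^{\sigma,\tau}$, $i\ge1$ | $Q_l$ |
|---|---|---|---|---|---|
| $g(0)$ | $g(\delta)$ | $g(D_0-\delta)$ | $g(D_0+\delta)$ | $g(D_i+\delta)$ | $0$ |

In any gap of a plane coordinate, only row $0$ contributes to the limit of the balance. This limit is $2g(D_0+\delta)-2g(D_0-\delta)$, which is negative since $g'(D_0)<0$. The unique median is $0$.

In the offset coordinate, the two sides of $0$ cancel up to $o(1)$, so the anchors again make $0$ the unique median. In the start coordinate, the unique median is $0$ by (3). Hence $S^+$ is sent to $X(0)$. ∎

We next construct a slow network.

**Bibliographic remark 2.** Chains of gadgets at decreasing scales, each making the next one run several times, are the usual source of exponential lower bounds for such dynamics [6, 7, 12]. We borrow this principle. Here each gadget must make the next one run $m$ times, with a number of rows independent of $m$.

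**Proposition 3.** *For all $n,m\ge1$, there is a network of size $(9n,8n,m)$ whose orbit from $0$ makes at least $m^n$ moves.*

*Proof.* **The update.** The variables are $z_{j,a}$, with *level* $1\le j\le n$ and $1\le a\le8$. Put
$$M=8m,\qquad\rho=\frac1{8M},\qquad(v_1,\dots,v_8)=(-1,-1,1,1,1,1,-1,-1).$$
Define
$$s_j=\sum_az_{j,a}\in\{0,\dots,M\},\qquad G_j=\sum_av_az_{j,a},\qquad G_0=1.$$
The number $s_j$ is the position of level $j$, and $G_j$ will drive level $j+1$ up or down.

Level $j+1$ acts back on level $j$ through a small term. For $j<n$, let
$$\eta_{j,a}=\begin{cases}2\rho\,(\tfrac12-s_{j+1})&\text{if }a=2,\\[2pt]2\rho\,(s_{j+1}-M+\tfrac12)&\text{if }a=6,\\[2pt]\tfrac12+2\rho v_as_{j+1}&\text{otherwise.}\end{cases}$$
Let $\eta_{n,a}=\frac12$. In every state, $0<|\eta_{j,a}|<1$. The update is
$$F(z)_{j,a}=\#\{1\le l\le m:Y_{j,a}>10l\},\qquad Y_{j,a}=s_j+2z_{j,a}+2G_{j-1}+9-a+\eta_{j,a}.\tag{5}$$

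**This is a network.** Take scales $c_{j,a}=\rho^j$. Let $e_{j,a}$ be the standard basis vectors and $\mathbf 1_j=\sum_ae_{j,a}$. Set $\mathbf 1_{n+1}=0$ and $s_{n+1}=0$. Use the following $9n$ rows:

- $B_{j,a}=v_ae_{j,a}+\mathbf 1_{j+1}$, with gain $2\rho^{-j}$;
- $\mathbf 1_j$, with gain $\rho^{-1}$ for $j=1$ and $(1-16\rho)\rho^{-j}$ for $j\ge2$.

Consider the field at $(j,a)$ with zero biases. The row $B_{j,a}$ contributes $2z_{j,a}+2\rho v_as_{j+1}$. For $j\ge2$, the eight rows $B_{j-1,b}$ contribute $2G_{j-1}+16\rho s_j$, and the row $\mathbf 1_j$ contributes $(1-16\rho)s_j$. For $j=1$, the row $\mathbf 1_1$ contributes $s_1$. In each case the total is $Y_{j,a}$ up to a constant.

The vectors $B_{j,a}$ form a triangular basis of $\mathbb R^{8n}$, so their biases can supply any constant vector. After dividing all gains by $5$, we can therefore arrange that $H_{j,a}=Y_{j,a}/5-m-1$. This gives the update (5). There are no ties because $Y_{j,a}$ is never an integer.

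**Motion of one level.** Give the pair $(a,l)$ the *rank* $r=a+8(l-1)\in\{1,\dots,M\}$. At level $j$, call this rank *occupied* if $l\le z_{j,a}$, and *open* if $\eta_{j,a}>0$. For $j<n$:

- a rank $r\equiv2\pmod8$ is open exactly when $s_{j+1}=0$;
- a rank $r\equiv6\pmod8$ is open exactly when $s_{j+1}=M$.

All other ranks, and all ranks of level $n$, are always open.

Call a state *regular* if the occupied ranks of each level $j$ are $1,\dots,s_j$. In a regular state $z_{j,a}=\lceil(s_j-a+1)/8\rceil$, and $G_j$ is given by

| $s_j \bmod 8$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $G_j$ | 0 | −1 | −2 | −1 | 0 | 1 | 2 | 1 |

Put $\varphi(u)=u+2\lceil u/8\rceil$. Substitution in (5) gives
$$Y_{j,a}-10l=I_r+\eta_{j,a},\qquad I_r=\varphi(s_j-r+1)+2(G_{j-1}-1).$$
Thus rank $r$ is occupied after the update exactly when $I_r\ge1$, or when $I_r=0$ and $r$ is open. The integers $I_r$ decrease strictly with $r$, so the new state is regular. In particular, the whole orbit of $0$ is regular.

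Since $\varphi(-1)=-1$, $\varphi(0)=0$ and $\varphi(1)=3$, the new position $s_j'$ obeys three rules:

(a) If $G_{j-1}=1$, then $s_j'=s_j+1$ when $s_j<M$ and rank $s_j+1$ is open. Otherwise $s_j'=s_j$.

(b) If $G_{j-1}\le0$, then $s_j'\le s_j$.

(c) If $G_{j-1}=-1$, then $s_j'\le\max(s_j-1,0)$.

**Counting the moves.** We prove the following claim about the orbit of $0$, by downward induction on $j$.

*Suppose $s_j=0$ at time $t_0$. Let $t_1\le\infty$ be the first later time at which $s_j=M$. If $G_{j-1}=1$ throughout $[t_0,t_1)$, then $m^{n-j+1}\le t_1-t_0<\infty$.*

For $j=n$, rule (a) gives $t_1-t_0=M$. Let $j<n$. By (a), the position $s_j$ increases by unit steps, and it can wait only at values congruent to $1$ or $5$ modulo $8$.

At a value congruent to $1$ we have $G_j=-1$, and $s_j$ waits until $s_{j+1}=0$. By (c), this happens at some finite time $t$. At times $t,t+1,t+2,t+3$, the position $s_j$ is congruent to $1,2,3,4$, so $G_j\le0$. By (b), we still have $s_{j+1}=0$ at time $t+4$, when $s_j\equiv5$.

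From that time, $s_j$ waits with $G_j=1$ until $s_{j+1}=M$. By the induction hypothesis, this wait is finite and lasts at least $m^{n-j}$ steps. Then $s_j$ moves on. There are $m$ such waits between $s_j=0$ and $s_j=M$, which proves the claim.

Apply the claim with $j=1$ and $t_0=0$. The position $s_1$ first reaches $M$ at a finite time $t_1\ge m^n$. No earlier state is a fixed point, so each of the first $t_1$ steps is a move. ∎

For example, with $n=m=2$, the pair $(s_1,s_2)$ passes through these values:

| $t$ | 0 | 5 | 21 | 25 | 41 | 45 | 61 | 64 |
|---|---|---|---|---|---|---|---|---|
| $(s_1,s_2)$ | (0,0) | (5,0) | (5,16) | (9,16) | (9,0) | (13,0) | (13,16) | (16,16) |

Proposition 2 spends one data point per threshold. In high dimension we can do much better by writing the thresholds in binary, a device familiar from threshold logic [9].

**Proposition 4.** *From a network of size $(R,p,2^\kappa)$ one can construct a network of size $(R+\kappa,\,p2^\kappa,\,1)$ that has at least as many fixed points and makes at least as many moves from $0$.*

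*Proof.* Put $m=2^\kappa$. Replace $z_a$ by binary variables $\zeta_{a,1},\dots,\zeta_{a,m}$. Each has scale $c_a$ and entry $B_{ia}$ in row $i$.

The binary expansion of $l-1$ gives signs $\sigma_{l\nu}\in\{-1,1\}$ with
$$\theta_l=\sum_{\nu=0}^{\kappa-1}\sigma_{l\nu}2^\nu.$$
For each $\nu$, add a row with entry $\sigma_{l\nu}$ at $(a,l)$, gain $0$ and bias $-2^\nu$.

Write $\pi(\zeta)_a=\sum_l\zeta_{a,l}$. The new field at $(a,l)$ is $H_a(\pi(\zeta))-\theta_l$, and the only new threshold is $0$. Hence there are no ties, and the new update $\widetilde F$ satisfies $\pi\circ\widetilde F=F\circ\pi$. The new orbit of $0$ therefore projects onto the old one. A fixed point $z$ lifts to the fixed point with $\zeta_{a,l}=1$ exactly for $l\le z_a$. ∎

*Proof of Theorem 1.* Propositions 2 and 3 give family I below. Inserting Proposition 4 gives family II. In both, the run starts at a data point and all its medians are unique.

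| Family | Data points | Dimension | Moves |
|---|---|---|---|
| I | $36n+m+9$ | $16n+2$ | $\ge m^n$ |
| II | $36n+4\kappa+10$ | $16n2^\kappa+2$ | $\ge2^{\kappa n}$ |

Adding constant coordinates does not affect a run. Let $N$ and $q$ be larger than a suitable absolute constant.

If $q\le N^2$, use family I with
$$n=\lfloor\min(N,q)/100\rfloor,\qquad m=\lfloor N/2\rfloor.$$
It has at most $0.86N+9\le N$ points and dimension at most $0.16q+2\le q-1$. Since $\Phi\le2\min(N,q)\log N$, we have $n\log m\ge\Phi/1000$.

If $q>N^2$, use family II with
$$n=\lfloor N/100\rfloor,\qquad\kappa=\lfloor\min(N/8,\tfrac12\log q)\rfloor.$$
It has at most $0.86N+10\le N$ points and dimension at most $0.16N\sqrt q+2\le q-1$. Moreover,
$$\kappa n\ge\Big(\frac{\min(N,\log q)}8-1\Big)\Big(\frac N{100}-1\Big)\ge\frac{\Phi}{1000}.$$

In unrestricted dimension, use family II with $n=\lfloor(N-10)/72\rfloor$ and $\kappa=\lfloor(N-10)/8\rfloor$. Then $\kappa n=N^2/576-O(N)$. ∎

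The symmetries of the data need not be exact. A weighted median is continuous in the data and the weights wherever it is unique, and $g$ is continuous. After a small enough perturbation of the data, each of the finitely many moves is therefore still a move. The lower bounds thus hold on an open set of inputs, and the points can be taken distinct and rational. This open set may be extremely small, and we make no claim about typical data.

### 3.2 Application 1: The number of modes

A mixture can have more modes than components. For example, Améndola, Engström and Haase [1] construct mixtures of $N$ Gaussians in $\mathbb R^q$ with at least $\binom Nq+N$ modes, for $N,q\ge2$. For the density (1), whose components have equal weights and bandwidths, the number of modes can be much larger than $2^N$.

**Proposition 5.** *Let $k$ be smooth and $N,q\ge N_0$. The largest number of strict local maxima of (1), over data sets of at most $N$ points in $\mathbb R^q$, lies between $2^{\Phi(N,q)/1000}$ and $2^{3\Phi(N,q)}$.*

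*Proof.* For a point $x$, put
$$\Delta(y)=\sum_i\alpha_i(x)\big(\|y-x_i\|_1-\|x-x_i\|_1\big).$$
Convexity gives $f(y)\ge f(x)-\Delta(y)$. If $x$ is a strict local maximum of $f$, it is a strict local minimum of the convex function $\Delta$, and hence its unique minimizer. So $x$ is a candidate, and Proposition 1 gives the upper bound.

Conversely, suppose that $x$ is the unique minimizer of $\Delta$. As $\Delta$ is piecewise linear and convex, we have $\Delta(y)\ge\gamma\|y-x\|_1$ for some $\gamma>0$. Since $k$ is differentiable,
$$f(y)=f(x)-\Delta(y)+o(\|y-x\|_1),$$
and $x$ is a strict local maximum. By Proposition 2, every fixed point of a network thus gives a mode. This remains true after adding constant coordinates.

Take the network of size $(n,n,m)$ whose rows are the standard basis vectors, with scales $1$, gains $2$ and biases $-m$. Its field is $H_a(z)=2z_a-m$. There are no ties, by parity, and all $(m+1)^n$ states are fixed. This network is smaller than that of Proposition 3. Proposition 4 and the parameter choices in the proof of Theorem 1 therefore give the lower bound. ∎

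### 3.3 Application 2: Wasserstein median shift

Represent a normalized histogram with $q$ bins by its cumulated histogram $0\le w^1\le\dots\le w^q=1$. As in [10], the distance $W_1$ is the $L_1$ distance between these vectors. Wasserstein median shift with profile $k$ takes their coordinatewise median, with weights $g(W_1/h)$.

For fixed weights, both ends of a median interval are non-decreasing functions of the data values. The output is therefore again a cumulated histogram. This is the argument of [10, Proposition 5] with weights added.

**Proposition 6.** *Wasserstein median shift stops for every profile. For a smooth profile and $N,q\ge N_0$, its largest number of moves, over all bandwidths and all sets of at most $N$ histograms with $q$ bins, lies between $2^{\Phi(N,q)/1000}$ and $2^{3\Phi(N,q)}$. With $h=1$ and an unrestricted number of bins, the largest number of moves is $2^{\Theta(N^2)}$. The lower bounds hold for runs started at an input histogram.*

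*Proof.* Termination and the upper bounds follow from Proposition 1.

The examples in the proof of Theorem 1 fit in $\mathbb R^{q-1}$. Choose $h$ such that $1/h$ is an integer and $h|x_i^a|<1/(2q)$ for all $i$ and $a$. Set
$$w_i^a=\frac aq+hx_i^a\quad(1\le a<q),\qquad w_i^q=1.$$
These vectors are positive and increasing, so they are cumulated histograms. The map $x\mapsto w$ multiplies distances by $h$ and commutes with weighted medians. Wasserstein median shift with bandwidth $h$ therefore reproduces the original run.

Finally, repeat each cumulated coordinate $1/h$ times, which amounts to inserting empty bins. This multiplies all distances by $1/h$ and gives the same run with bandwidth $1$. ∎

## 4 Conclusion and perspectives

For median shift and Wasserstein median shift, the termination theorem of [10] extends to all convex profiles. The bound $2^N$ behind it extends to no smooth profile. Even rounding the corner of the triangular profile to class $C^2$, on an arbitrarily short interval, raises the worst case to $2^{\Theta(N^2)}$ iterations.

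Two questions remain. The first is to find the best constants in the exponent, which we have not optimized. The second concerns profiles such as $\max(1-u,0)^2$, which are $C^1$ but not $C^2$. Proposition 1 covers this profile, but our lower bound does not, because the counter needs arbitrarily small positive values of $k''$.
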